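\documentclass[a4paper,orivec]{llncs}
\usepackage{amsmath,amssymb}

\def\ci{\!\perp\!}
\def\ra{\rightarrow}
\def\la{\leftarrow}
\def\sd{\mathbin{\triangle}}

\begin{document}

\mainmatter

\title{Every Linked Independence Model, and No Other, Originates from a Causal Process by Temporal Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Independence Models that Originate from Temporal Aggregation}
\institute{}
\maketitle

\begin{abstract}
This paper determines which independence models can be accounted for by a causal model when each observed variable is the record of a site over a time window. Specifically, we show that these temporal aggregates are characterized by one combinatorial property, which we call being linked, and that selection bias and feedback produce no further models. Every AMP chain graph is faithful to a temporal aggregate, and we construct for it a process of polynomial size without deterministic nodes or selection. The same is false for LWF chain graphs. For each of them, we identify exactly the additional independencies that every causal explanation must have. Finally, we show that deciding whether a list of independencies and dependencies has a causal explanation is PSPACE-complete. Equivalently, so is deciding whether an inference rule is valid for d-separation.
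\end{abstract}

\section{Introduction}

Chain graphs (CGs) represent independence models by means of directed and undirected edges. They can be read in three main ways, known as the Lauritzen-Wermuth-Frydenberg (LWF) \cite{Frydenberg,LW}, Andersson-Madigan-Perlman (AMP) \cite{AMP,Levitz} and multivariate regression (MVR) \cite{CW} interpretations. A directed acyclic graph (DAG) comes with a mechanism that produces its independencies, and so does an MVR CG if latent variables are admitted \cite{RS}. It has proven much harder to say what mechanism produces the independencies of an LWF or AMP CG.

The basic obstacle was found by Richardson \cite{Richardson}: Some LWF and AMP CGs are not equivalent to any directed graph, even with cycles, latent nodes and selection. Later justifications therefore give something up. Lauritzen and Richardson \cite{LR} obtain LWF CGs from dynamic systems in equilibrium, an approach recently extended to systems with confounding \cite{Teh}. The independencies are then guaranteed in the limit, and for mechanisms that are compatible with each other. Pe\~na \cite{PennaMAMP} obtains every AMP CG exactly from a DAG, but needs deterministic nodes and selection. In \cite{Penna}, which is our starting point, the same author dispenses with equilibria and determinism by considering a system that switches between regimes. Each regime is a DAG under conditioning, and the independencies of the system are those common to all the regimes. Every LWF and AMP CG is shown to be inclusion optimal with respect to such a system. What is given up here is faithfulness, because the system may have more independencies than the CG. That paper also points to a different line of work, in which some LWF CGs arise as inclusion minimal descriptions of a temporally aggregated DAG \cite{Ferrandiz}, and it notes that the case of a general LWF CG was not settled.\footnote{We rely on the account of \cite{Ferrandiz} given in \cite{Penna}. None of our proofs depends on it.}

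In this work, we study temporal aggregation in the following sense. A causal process runs on a set of sites, and each observed variable is the complete record of one site over a time window. Thus, each variable stands for a set of nodes of a DAG. This covers regime switching: A system that goes through each regime once, and carries nothing over from one to the next, has exactly the independencies common to the regimes. The new ingredient is that the system may have memory. Sets of nodes in a DAG have been studied for the purposes of learning and identification \cite{Anand,Parviainen,Wahl}, and it is known that the independencies between them need not be representable by a DAG \cite{Parviainen}. To our knowledge, the models that can arise have not been characterized.

We give such a characterization (Theorem \ref{the:main}). It applies to all independence models, graphical or not, and it settles the status of both kinds of CGs. Every AMP CG is faithful to a temporally aggregated DAG (Theorem \ref{the:amp}). The DAG has polynomial size and the same structure at all times, and it needs no equilibrium, determinism, selection or tuning of parameters. LWF CGs behave differently. Any process that entails the independencies of an LWF CG also entails those obtained by marrying only the nodes with a common child, and there is a process that entails no others (Theorem \ref{the:lwf}). Hence, every LWF CG is inclusion optimal with respect to a temporal aggregate, but some are faithful to none.

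It is worth explaining how this relates to the axiomatic study of independence. Rules such as contraction or composition speak about arbitrary sets of nodes. So, to ask whether a rule is valid for d-separation is to ask whether some temporal aggregate violates it. Pearl \cite{Pearl} lists several valid rules, and there are negative results on complete axiomatizations \cite{Geiger,SLi}. Since a counterexample may be a DAG of any size, it is not even clear that validity is decidable. For probabilistic independence it is not \cite{Kuhne,CTLi}. We show that for d-separation it is decidable and PSPACE-complete (Theorem \ref{the:pspace}).

Our proofs borrow several ideas. Building one witness for each dependence and then combining the witnesses goes back to Geiger and Pearl \cite{GP}, and treating d-separation as reachability over edges goes back to \cite{GVP}. Comparing separation criteria by asking which nodes can affect a given separation is due to Richardson \cite{Richardson}. That the trajectories of locally interacting processes have undirected Markov properties is also known, see e.g.\ \cite{Lacker}.

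Section \ref{sec:preliminaries} fixes the notation. Section \ref{sec:characterization} characterizes the temporal aggregates, and Section \ref{sec:justification} applies the characterization to CGs. Section \ref{sec:deciding} treats the decision problem. Section \ref{sec:discussion} discusses the scope of the results.

\section{Preliminaries}\label{sec:preliminaries}

Throughout, $V$ is a finite set of variables, and we identify an element with the corresponding singleton. The symmetric difference of $W$ and $Z$ is written $W \sd Z$. A statement is an expression $X \ci Y | Z$ with $X$, $Y$ and $Z$ disjoint subsets of $V$. An independence model $M$ is a set of statements that contains all those with $X$ or $Y$ empty. It satisfies symmetry if $X \ci Y | Z \in M$ implies $Y \ci X | Z \in M$, and composition if $X \ci Y | Z \in M$ and $X \ci W | Z \in M$ imply $X \ci Y \cup W | Z \in M$. For the notion of graphoid, see \cite{Pearl}. We only need the following theorem of Pearl and Paz \cite[Section 3.2]{Pearl}: If a graphoid contains $A \ci B | U \setminus \{A,B\}$ for all non-adjacent nodes $A$ and $B$ of an undirected graph over $U$, then it contains all the separations of that graph.

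Directed graphs are finite and have no loops, but they may have cycles. A route is a sequence of consecutive edges, each traversed in either direction, in which nodes and edges may be repeated. An inner occurrence of a node is a collider if both its edges on the route point to it. A route is $Z$-open if its colliders are exactly its occurrences of nodes in $Z$. Two sets are separated given $Z$ if no $Z$-open route joins them. In a DAG, this is d-separation, which is a graphoid. In any directed graph, $X$ and $Y$ are separated given $Z$ iff $Z$ separates them in the moral graph of the subgraph induced by $X \cup Y \cup Z$ and its ancestors \cite{LDLL,Spirtes}.

A CG $G$ over $V$ is a simple graph with directed and undirected edges, such that the connected components of its undirected part can be ordered with every directed edge pointing from an earlier component to a later one. We call them simply components. If $A \ra B$ is in $G$, then $A$ is a parent of $B$ and $B$ is a child of $A$. If $A - B$ is in $G$, then $A$ and $B$ are neighbors. We write $I(G)$ for the independence model of $G$, which depends on the interpretation as follows.

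In an AMP CG, an inner occurrence of $C$ on a route is triplex if it has the form $\ra C \la$, $\ra C -$ or $- C \la$. A route is $Z$-open if its triplex occurrences are exactly its occurrences of nodes in $Z$. Then, $X \ci Y | Z \in I(G)$ iff no $Z$-open route joins $X$ and $Y$ \cite{Levitz,Penna}. A section of a route is a maximal undirected subroute.

For LWF CGs, we use the moralization criterion \cite{Frydenberg}, which is equivalent to the route criterion used in \cite{Penna}, see \cite{Studeny}. A set is anterior if it contains the parents and neighbors of all its nodes, and $ant(X)$ is the smallest anterior set containing $X$. A complex is an induced subgraph $A \ra C_1 - \ldots - C_k \la B$ with $k \geq 1$. For an anterior set $U$, let $G_U^m$ be the undirected graph over $U$ that joins two nodes if they are adjacent in $G$ or are the ends of a complex within $U$. Then, $X \ci Y | Z \in I(G)$ iff $Z$ separates $X$ and $Y$ in $G_U^m$ for $U = ant(X \cup Y \cup Z)$.

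Finally, $G$ is faithful to $M$ if $I(G)=M$. It is inclusion optimal with respect to $M$ if $I(G) \subseteq M$ and no CG $G'$ under the same interpretation satisfies $I(G) \subsetneq I(G') \subseteq M$.

\section{Characterization of Temporal Aggregates}\label{sec:characterization}

A \emph{scheme} over $V$ is a directed graph $H$ whose nodes are partitioned into sets $N_A$ for $A \in V$, a set $L$ of latent nodes, and a set $S$ of selection nodes. Any of these sets may be empty. We say that the nodes in $N_A$ lie at the site $A$, and we write $N_X = \bigcup_{A \in X} N_A$. A route in $H$ is \emph{open given} $Z \subseteq V$ if it is $(N_Z \cup S)$-open. The \emph{aggregate} $I[H]$ consists of the statements $X \ci Y | Z$ such that no route between $N_X$ and $N_Y$ is open given $Z$. A \emph{temporal aggregate} is the aggregate of an acyclic scheme.

Any spatio-temporal DAG, with any choice of disjoint observation windows, is an acyclic scheme. Conversely, the nodes of an acyclic scheme can be assigned distinct times in topological order. The statements in its aggregate hold between the records of the sites for every distribution that factorizes according to the DAG, and they are the only ones that hold for almost every Gaussian or discrete such distribution \cite{Meek,SGS}. Note also that the aggregate of a disjoint union of schemes is the intersection of their aggregates. So, the intersections of DAG models under marginalization and conditioning considered in \cite{Penna} are temporal aggregates.

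A scheme $H$, cyclic or not, can also be read as the summary of a process whose structure does not change over time. For $T \geq 0$, let $H^T$ have the nodes $(a,t)$, with $a$ a node of $H$ and $0 \leq t \leq T$. Its edges are $(a,t) \ra (a,t+1)$ for every $a$, and $(a,t) \ra (b,t+1)$ for every edge $a \ra b$ of $H$. The node $(a,t)$ belongs to the same class of the partition as $a$. Clearly, $H^T$ is acyclic.

\begin{lemma}\label{lem:unroll}
Let $H$ be a scheme with $k$ nodes. (i) A shortest route between $N_X$ and $N_Y$ that is open given $Z$ has no inner node in $N_X \cup N_Y$, and no node occurs on it more than twice. (ii) $I[H^T]=I[H]$ for all $T \geq 2k$.
\end{lemma}

\begin{proof}
(i) The route could be cut at any inner node in $N_X \cup N_Y$. If two inner occurrences of a node were both entered through an arrowhead, or both through a tail, then removing the part between them would leave a shorter open route.

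(ii) Take an open route in $H^T$, and consider a maximal stretch of it that consists of copies of one node $a$. If $a \in N_Z \cup S$, then the stretch is a single collider, because two colliders are never consecutive. Otherwise, the stretch contains no collider, so it is not entered through arrowheads from both sides. Hence, replacing each stretch by $a$ gives an open route in $H$. Conversely, a shortest open route in $H$ has fewer than $2k$ edges. Assign times to its occurrences so that each edge points from a time $t$ to the time $t+1$, and the smallest time is $0$. This gives an open route in $H^T$. \qed
\end{proof}

We now introduce the characterizing property. A \emph{sequence from $A$ to $B$}, where $A \neq B$, is a list $A_0, \ldots, A_m$ of elements of $V$ such that $A_0=A$, $A_m=B$ and no other entry is $A$ or $B$. The other entries may be repeated. The sequence \emph{respects} the statement $X \ci Y | W$ \emph{given} $Z$ if between any entry in $X$ and any entry in $Y$, in either order, there is an entry in $(W \sd Z) \setminus (X \cup Y)$. Intuitively, the sequence is a channel that is open when $Z$ is observed. Two of its entries can only become independent if the status of some entry between them is changed.

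\begin{definition}
An independence model $M$ is linked if it satisfies symmetry and composition and, for all $A, B \in V$ and every statement $A \ci B | Z \notin M$, some sequence from $A$ to $B$ respects all the statements of $M$ given $Z$.
\end{definition}

\begin{lemma}\label{lem:sequence}
Let $A, B \in V$ be distinct and $Z \subseteq V \setminus \{A,B\}$.
\begin{enumerate}
\item[(i)] For every sequence $\sigma$ from $A$ to $B$, there is an acyclic scheme $H(\sigma,Z)$ without selection nodes whose aggregate consists exactly of the statements that $\sigma$ respects given $Z$. In particular, it does not contain $A \ci B | Z$. The scheme has no latent nodes unless two consecutive entries of $\sigma$ are in $Z$.
\item[(ii)] If $H$ is a scheme with $k$ nodes and $A \ci B | Z \notin I[H]$, then some sequence from $A$ to $B$ with at most $2k$ entries respects all of $I[H]$ given $Z$. If $H$ has no latent nodes, then no two consecutive entries of this sequence are in $Z$.
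\end{enumerate}
\end{lemma}

\begin{proof}
Both parts use the following observation. A sequence fails to respect $X \ci Y | W$ given $Z$ iff it has an entry in $X$ and an entry in $Y$ with no entry in $W \sd Z$ between them. The if part is trivial. For the only if part, take a closest offending pair of entries, and note that no entry between them is in $X \cup Y$.

(i) Let $\sigma$ be $A_0, \ldots, A_m$. Take distinct nodes $a_0, \ldots, a_m$, with $a_i$ at the site $A_i$. If $A_i \notin Z$, add the edge $a_i \ra a_{i+1}$. If $A_i \in Z$ and $A_{i+1} \notin Z$, add $a_i \la a_{i+1}$. If both are in $Z$, add $a_i \la \ell_i \ra a_{i+1}$ with a new latent node $\ell_i$. The resulting DAG is a single path. Its colliders are the nodes $a_i$ with $A_i \in Z$, and they have no children. Therefore, two nodes $a_i, a_j \notin N_W$ are d-connected given $N_W$ iff no entry between $A_i$ and $A_j$ is in $W \sd Z$. The claim follows from the observation.

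(ii) Take a shortest route $\rho$ from $N_A$ to $N_B$ that is open given $Z$. Drop its latent and selection nodes, and replace the others by their sites. By Lemma \ref{lem:unroll}, this gives a sequence from $A$ to $B$ with at most $2k$ entries. Suppose that it does not respect $X \ci Y | W$. By the observation, $\rho$ has a subroute between $N_X$ and $N_Y$ whose inner nodes are in $N_W \cup S$ exactly when they are in $N_Z \cup S$. This subroute is open given $W$, and so $X \ci Y | W \notin I[H]$. Finally, if $L = \emptyset$, then two consecutive entries in $Z$ would give two consecutive colliders on $\rho$. \qed
\end{proof}

A \emph{law of d-separation} over $V$ consists of a set of statements $\Sigma$ and a statement $s$ such that, whenever disjoint sets of nodes of a DAG are substituted for the elements of $V$ and all of $\Sigma$ holds as d-separations, so does $s$. A model $M$ obeys the law if $\Sigma \subseteq M$ implies $s \in M$.

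\begin{theorem}\label{the:main}
The following are equivalent for an independence model $M$.
\begin{enumerate}
\item $M$ is the aggregate of a scheme, possibly with cycles and selection nodes.
\item $M$ is linked.
\item There is a scheme $H$ without selection nodes such that $M = I[H^T]$ for all sufficiently large $T$.
\item $M$ obeys every law of d-separation over $V$.
\item $M$ is a temporal aggregate.
\end{enumerate}
Moreover, the scheme in 1 can be taken without latent nodes iff the sequences in 2 can be taken without two consecutive entries in $Z$, iff the scheme in 3 can be taken without latent nodes.
\end{theorem}

\begin{proof}
Every aggregate satisfies symmetry and composition by definition, so 1 implies 2 by Lemma \ref{lem:sequence}(ii).

Assume 2. For each statement $A \ci B | Z \notin M$, choose a sequence $\sigma$ as in the definition of linked model. Let $H$ be the disjoint union of the schemes $H(\sigma,Z)$. Then, $M \subseteq I[H]$ by Lemma \ref{lem:sequence}(i). If $X \ci Y | Z \notin M$, then symmetry and composition give $A \in X$ and $B \in Y$ with $A \ci B | Z \notin M$. The corresponding part of $H$ shows that $X \ci Y | Z \notin I[H]$. Hence, $M = I[H]$, and 3 follows from Lemma \ref{lem:unroll}.

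Condition 3 implies 4, because $H^T$ is a DAG and the sets $N_A$ are disjoint. Assume 4. For each statement $s \notin M$, the pair formed by $M$ and $s$ is not a law. So, some acyclic scheme has an aggregate that contains $M$ but not $s$. The disjoint union of these schemes has aggregate $M$, which gives 5. Trivially, 5 implies 1. The last claim follows by carrying the final sentences of the two parts of Lemma \ref{lem:sequence} through the first two implications. \qed
\end{proof}

Thus, selection bias can always be traded for a longer record, without adding latent nodes. The theorem also makes laws easy to prove. An example that we use later is
\begin{equation}\label{eq:law}
A \ci D | \emptyset \;\land\; A \ci C | B \cup D \;\land\; B \ci D | A \cup C \;\Rightarrow\; A \ci D | B \cup C.
\end{equation}
To see it, suppose that a sequence from $A$ to $D$ respects the three premises given $B \cup C$. By the first, it has an entry $B$ or $C$. By the second, an entry $C$ must be preceded by $D$. By the third, an entry $B$ must be followed by $A$. Both are impossible.

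Another consequence is that the temporal aggregates, unlike the DAG models, treat conditioning and marginalization symmetrically.

\begin{corollary}
Let $M$ be a temporal aggregate and $R \subseteq V$. Replacing every statement $X \ci Y | W$ of $M$ by $X \ci Y | (W \sd R) \setminus (X \cup Y)$ gives a temporal aggregate.
\end{corollary}

\begin{proof}
By the proof above, $M$ is the aggregate of a disjoint union of schemes $H(\sigma,Z)$. Replace each by $H(\sigma, (Z \sd R) \setminus \{A,B\})$, where $A$ and $B$ are the ends of $\sigma$. The result follows from Lemma \ref{lem:sequence}(i), since $(W \sd R) \sd (Z \sd R) = W \sd Z$ and the ends of $\sigma$ never lie between two entries. \qed
\end{proof}

\section{Justification of AMP and LWF CGs}\label{sec:justification}

Theorem \ref{the:main} implies at once that the model of an AMP CG $G$ is a temporal aggregate. Indeed, a shortest $Z$-open route from $A$ to $B$ is a sequence that respects $I(G)$ given $Z$, because whether an occurrence is triplex depends only on its two edges, and so it is inherited by subroutes. The same argument covers MVR CGs and, more generally, all the graphs in \cite{LS} that have no solid lines. However, it produces one path for each dependence. The theorem below gives instead a small process that follows the edges of $G$.

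We define the scheme $H_{\rm AMP}(G)$ as follows. Each site $C$ has a state $s_C$ and a response $r_C$. For each neighbor $D$ of $C$, the site $C$ also has a message $m_{DC}$ and a contact $c_{DC}$. Each edge $C - D$ has a latent node $h_{CD}=h_{DC}$. There are no selection nodes. For every node $C$, neighbor $D$ of $C$ and parent $F$ of $C$, the edges are
\[
s_D \ra m_{DC} \ra s_C, \qquad s_C \ra r_C \la r_F, \qquad s_D \ra c_{DC} \la r_F, \qquad h_{CD} \ra c_{DC},
\]
where each edge is present whenever its own two ends are defined. In words, the states of neighboring sites influence each other through pairwise messages. The response of a site depends on its state and on the responses of its parents. A contact records an encounter with one neighbor, under the conditions set by the parents. The scheme has $2|V|+5e$ nodes, where $e$ is the number of undirected edges of $G$.

\begin{theorem}\label{the:amp}
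Every AMP CG $G$ is faithful to the aggregate of the DAG $H_{\rm AMP}(G)^T$ for all $T \geq 4|V|+10e$.
\end{theorem}

\begin{proof}
Let $H=H_{\rm AMP}(G)$. By Lemma \ref{lem:unroll}, it suffices to show that $G$ has a $Z$-open route between two nodes $A$ and $B$ iff $H$ has a route between $N_A$ and $N_B$ that is open given $Z$.

First, take a $Z$-open route in $G$. Represent an occurrence of $C$ by $c_{DC}$ if it is triplex and one of its edges is $D - C$, and by $r_C$ otherwise. Replace each directed edge $F \ra C$ of the route by the edge from $r_F$ to the representative of $C$. Note that $r_F$ represents this occurrence of $F$, which is not triplex. Now consider a section with at least one edge. If it is a single edge $C - D$ with two triplex ends, replace it by $c_{DC} \la h_{CD} \ra c_{CD}$. Otherwise, its non-triplex occurrences form a non-empty subroute $C_1 - \ldots - C_j$. Replace the section by
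\[
u \la s_{C_1} \ra m_{C_1C_2} \ra s_{C_2} \ra \ldots \ra s_{C_j} \ra v,
\]
where $u$ and $v$ represent its two ends. The edge $u \la s_{C_1}$ exists, because $u$ is either $r_{C_1}$ or a contact $c_{C_1D}$, and likewise for $v$. We obtain a route in $H$ whose colliders are exactly the representatives of the triplex occurrences. All its other nodes are latent or lie at sites outside $Z$. So, it is open given $Z$.

Conversely, let $\rho$ be a shortest route between $N_A$ and $N_B$ that is open given $Z$. By Lemma \ref{lem:unroll}, it has exactly one occurrence at $A$ and one at $B$. Contacts have no children, so every inner occurrence of a contact is a collider. Hence, no contact occurs twice, as the part in between could be removed. In particular, a latent node can only occur as $c_{DC} \la h_{CD} \ra c_{CD}$. Call a maximal stretch of $\rho$ within one site a visit. Two consecutive visits are joined by an edge leaving a response, which corresponds to a directed edge of $G$, or else by an edge leaving a state or by a latent node, which correspond to an undirected edge. Thus, the visits are the occurrences of a route $\rho'$ in $G$ from $A$ to $B$. Consider an inner visit, at a site $C$.

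Suppose that $C \notin Z$, so that the visit contains no collider. If one of its edges on $\rho'$ is $F \ra C$, then the corresponding edge of $\rho$ ends at $r_C$, because a contact would be a collider. The other edge of $\rho$ at this occurrence must leave $r_C$, and so it goes to a child of $C$. Therefore, a visit outside $Z$ with an arrowhead on $\rho'$ consists of $r_C$ alone and has a tail on the other side. In particular, no visit outside $Z$ is triplex.

Suppose that $C \in Z$. Then, the visit is a single collider, and the nodes next to it on $\rho$ do not lie at $C$. If one of them is a response, then the visit is triplex. Otherwise, the collider is $m_{DC}$ or $c_{DC}$ for some $D$, and the nodes next to it are among $s_D$ and $h_{CD}$. They are not both $h_{CD}$, because $c_{CD}$ would occur twice. Nor can $\rho$ contain $s_D \ra c_{DC} \la h_{CD} \ra c_{CD}$: The tail at $s_D$ implies that $D \notin Z$, so $c_{CD}$ would be an end of $\rho$ with a second occurrence at its site. Hence, both nodes are $s_D$. Then, $\rho'$ contains $D - C - D$ with $D \notin Z$. These two visits to $D$ are inner and contain $s_D$, so they have no arrowhead on $\rho'$ by the previous paragraph. Replacing $D - C - D$ by $D$ thus gives an occurrence outside $Z$ with no arrowhead, and it affects no other occurrence. After all such replacements, $\rho'$ is $Z$-open. \qed
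\end{proof}

The construction cannot be simplified much. First, latent nodes are necessary. Let $G$ be the AMP CG $A \ra B - C \la D$, so that $A \ci D | B \cup C \notin I(G)$. A sequence from $A$ to $D$ without two consecutive entries in $B \cup C$ has at most one inner entry. So, it fails to respect $A \ci D | \emptyset$, $A \ci C | \emptyset$ or $B \ci D | \emptyset$, all of which are in $I(G)$.

Second, the number of nodes at a site may have to grow linearly with the number of its neighbors, as it does in $H_{\rm AMP}(G)$. Let $G$ have the edges $F \ra C$ and $C - B_i$ for $1 \leq i \leq k$, and let $I[H]=I(G)$. For each $i$, take a shortest route $\rho_i$ from $N_{B_i}$ to $N_F$ that is open given all the other variables. It meets no $N_{B_j}$ with $j \neq i$, because $B_i \ci B_j | V \setminus \{B_i,B_j\} \in I(G)$. Then it meets $N_C$, because $B_i \ci F | \emptyset \in I(G)$. If $\rho_i$ and $\rho_j$ shared a node of $N_C$, joining their initial parts there would again connect $B_i$ and $B_j$ given the rest. So, $|N_C| \geq k$.

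We now turn to LWF CGs. Under this interpretation, $A \ra B - C \la D$ satisfies the premises of (\ref{eq:law}) but not its conclusion. Hence, it is not faithful to any temporal aggregate. Together with the AMP example above, this confirms the doubt expressed in \cite{Penna} that sets of DAGs under conditioning can always achieve faithfulness. The theorem below describes the discrepancy completely.

For an anterior set $U$, let $G^*_U$ be the undirected graph over $U$ that joins two nodes if they are adjacent in $G$ or have a common child in $U$. Define $I^*(G)$ as $I(G)$, but with $G^*_U$ in place of $G^m_U$. Since $G^*_U$ is a subgraph of $G^m_U$, we have $I(G) \subseteq I^*(G)$. We define the scheme $H_{\rm LWF}(G)$ as follows. Each site $C$ has a state $s_C$, an input $i_C$, and a message $m_{DC}$ for each neighbor $D$. There are no latent or selection nodes. The edges are $i_C \ra s_C$, $s_F \ra i_C$ for each parent $F$ of $C$, and $s_D \ra m_{DC} \ra s_C$ for each neighbor $D$ of $C$.

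\begin{theorem}\label{the:lwf}
Let $G$ be an LWF CG. Then, $I^*(G)$ is the smallest temporal aggregate that contains $I(G)$. It is the aggregate of the DAG $H_{\rm LWF}(G)^T$ for all $T \geq 4|V|+4e$.
\end{theorem}

\begin{proof}
Let $H=H_{\rm LWF}(G)$ and $U=ant(X \cup Y \cup Z)$. The set $N_{X \cup Y \cup Z}$ and its ancestors in $H$ form the set $N_U$. In the moral graph of the subgraph induced by $N_U$, the nodes at each site are connected through its state. Nodes at two different sites are joined somewhere iff these sites are adjacent in $G$ or have a common child in $U$, because only the inputs have parents at two different sites. Thus, contracting each site turns this moral graph into $G^*_U$. Since $N_Z$ is a union of sites, the contraction preserves separation. So, $I[H]=I^*(G)$, and the second claim follows from Lemma \ref{lem:unroll}.

Now, let $M$ be a temporal aggregate with $I(G) \subseteq M$. It is a graphoid by Theorem \ref{the:main}. By the theorem of Pearl and Paz, it suffices to prove the following: If $U$ is anterior, $A,B \in U$, $Z = U \setminus \{A,B\}$ and $A \ci B | Z \notin M$, then $A$ and $B$ are adjacent in $G^*_U$.

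By Theorem \ref{the:main}, some sequence $\sigma$ from $A$ to $B$ respects $M$ given $Z$. Order the components within $U$ so that the directed edges point forward. Let $K$ be the last one that contains an entry of $\sigma$, and let $U'$ be the union of the components up to and including $K$. Then, $U'$ is anterior, it contains $A$ and $B$, and no entry of $\sigma$ is in $U \setminus U'$.

We claim that every entry $C \in K$ is adjacent in $G$ to every $D \in \{A,B\} \setminus C$. Assume the contrary. Since $C$ has no child in $U'$, it is not an end of a complex within $U'$. So, $C \ci D | W \in I(G) \subseteq M$ for $W=U' \setminus \{C,D\}$. Then, $\sigma$ has an inner entry in
\[
(W \sd Z) \setminus \{C,D\} \subseteq (U \setminus U') \cup \{A,B\},
\]
which is impossible. This proves the claim. If $A$ or $B$ is in $K$, the claim says that they are adjacent in $G$. Otherwise, both lie in earlier components, and the claim gives $A \ra C \la B$ for any entry $C \in K$. In both cases, $A$ and $B$ are adjacent in $G^*_U$. \qed
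\end{proof}

\begin{corollary}
An LWF CG $G$ is faithful to a temporal aggregate iff the ends of each complex $A \ra C_1 - \ldots - C_k \la B$ have a common child in $ant(C_1)$.
\end{corollary}

\begin{proof}
By Theorem \ref{the:lwf}, the question is whether $I(G)=I^*(G)$. If the condition holds, then $G^m_U=G^*_U$ for every anterior set $U$. If it fails for a complex, then $A \ci B | ant(C_1) \setminus \{A,B\}$ is in $I^*(G)$ but not in $I(G)$. \qed
\end{proof}

If inclusion optimality is all that is asked for, then no CG is an exception and nothing needs to be hidden.

\begin{corollary}
Every LWF or AMP CG $G$ is inclusion optimal with respect to the aggregate of a DAG of polynomial size without latent or selection nodes.
\end{corollary}

\begin{proof}
Let $M_0$ be the intersection of the models of the directed part and the undirected part of $G$. By \cite[Theorem 1]{Penna}, $G$ is inclusion optimal with respect to $M_0$, and hence with respect to any $M$ such that $I(G) \subseteq M \subseteq M_0$. In the LWF case, take $M=I^*(G)$. Removing edges from $G$ can only enlarge $I^*(G)$, and $I^*$ coincides with $I$ on DAGs and undirected graphs, so $M \subseteq M_0$. In the AMP case, let $M$ be the aggregate of $H_{\rm AMP}(G)$ with its latent nodes deleted, and apply Lemma \ref{lem:unroll}. The deletion creates no routes, so $I(G) \subseteq M$. The proof of Theorem \ref{the:amp} uses no latent node to replace a route whose edges are all directed or all undirected, so $M \subseteq M_0$. \qed
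\end{proof}

\section{Explaining Arbitrary Statements by a Causal Process}\label{sec:deciding}

In this section, we start from an arbitrary list of findings instead of a CG. We allow some of the variables to be known not to be aggregated. Specifically, an instance of the problem {\sc Origin} consists of $V$, a subset $V_1 \subseteq V$, and two lists of statements $\Sigma$ and $\Delta$. The question is whether there is an acyclic scheme $H$ without selection nodes such that $|N_A|=1$ for all $A \in V_1$, $\Sigma \subseteq I[H]$ and $\Delta \cap I[H]=\emptyset$. Selection can be allowed by adding a new variable to every conditioning set.

The answer is negative exactly when the rule ``if all of $\Sigma$ holds, then some statement of $\Delta$ holds'' is valid for d-separation, where the variables in $V_1$ range over single nodes and the others over sets of nodes, all disjoint. The rules for DAGs in \cite{Pearl} have this form, including weak transitivity and chordality.

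It is not enough to search among small graphs. Let $V=\{A,B,C_1, \ldots, C_n\}$, let $V_1=\emptyset$ and $\Delta=\{A \ci B | \emptyset\}$, and let $\Sigma$ consist of
\[
A \ci B | C_n \quad \mbox{and} \quad C_{i+1} \ci \{A,B,C_{i+2}, \ldots, C_n\} | C_i \quad \mbox{for } 1 \leq i < n.
\]
Start with the sequence $A, B$ and, for $i=n, \ldots, 1$, insert $C_i$ between every two consecutive entries. The result respects $\Sigma$ given $\emptyset$, so the instance is positive by Lemma \ref{lem:sequence}(i). Each insertion is forced by a statement of $\Sigma$. Hence, every sequence from $A$ to $B$ that respects $\Sigma$ given $\emptyset$ contains this one as a subsequence, and has at least $2^n+1$ entries. By Lemma \ref{lem:sequence}(ii), every solution has more than $2^{n-1}$ nodes.

\begin{theorem}\label{the:pspace}
{\sc Origin} is PSPACE-complete. It remains so when $V_1=\emptyset$ and $\Delta$ consists of one statement $A \ci B | \emptyset$. In particular, recognizing the laws of d-separation is PSPACE-complete.
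\end{theorem}

\begin{proof}
First, we prove membership. Let $H$ be a solution, and call its nodes at the sites in $V_1$ fixed. For each statement of $\Delta$, take a shortest open route that violates it. Build a scheme $H'$ from the fixed nodes, a fresh copy of every occurrence of any other node on these routes, and the edges of the routes. Mapping each copy to its original preserves the edges, their directions and the classes of the partition. Therefore, $H'$ is acyclic, and its open routes are mapped to open routes in $H$. So, $\Sigma \subseteq I[H']$, and $H'$ is also a solution. It thus suffices to search for a solution that is a union of $|\Delta|$ routes, in which each fresh node occurs once overall and, by Lemma \ref{lem:unroll}, each fixed node occurs at most twice per route.

Call an edge with a direction of travel a step. A statement $X \ci Y | W$ is in the aggregate iff there is a set of steps $R$ that satisfies the following conditions at every node $a$:
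\begin{itemize}
\item If $a \in N_X$, then every step from $a$ is in $R$.
\item If $a \in N_Y$, then no step to $a$ is in $R$.
\item If a step to $a$ is in $R$, then so is every step from $a$ that forms with it a collider if $a \in N_W$, or a non-collider if $a \notin N_W$.
\end{itemize}
Indeed, the first and third conditions generate precisely the last steps of the routes from $N_X$ whose inner occurrences are colliders exactly when they are in $N_W$. Thus, $\Sigma$ can be certified by $2|\Sigma|$ bits per edge, subject to conditions that each involve one node and its edges.

A nondeterministic machine can generate the $|\Delta|$ routes one node at a time. It guesses whether the next node is fixed or fresh, its class, the direction of the new edge, and the bits of that edge. It checks along the way that each route violates its statement of $\Delta$. A fresh node has at most two edges, so the machine checks the conditions at it as soon as they are known, and then forgets it. It stores the at most $4|V_1||\Delta|$ edges at fixed nodes. It also stores the pair $(a,b)$ whenever the stretch between two consecutive occurrences of fixed nodes is directed from $a$ to $b$, where $a=b$ is possible. At the end, it checks the conditions at the fixed nodes, and that the stored pairs form no directed cycle or loop. The latter holds iff the generated graph is acyclic. Repeated edges between fixed nodes are harmless, since they do not affect separation. The machine uses polynomial space, so {\sc Origin} is in PSPACE by Savitch's theorem.

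Now, we prove hardness. We reduce from the configuration-to-configuration problem of nondeterministic constraint logic, which is PSPACE-complete \cite{HD}. Its instances have the following form. We are given an undirected graph of degree three and, for each vertex, a constraint on the orientations of its three edges. An orientation of the graph is legal if it satisfies all the constraints. The question is whether a given legal orientation $\omega_A$ can be transformed into another given legal orientation $\omega_B$ by reversing one edge at a time, passing only through legal orientations.

A move at an edge $f$ is a pair $(f,\omega)$, where $\omega$ orients the at most four other edges that share an end with $f$, in such a way that the constraints at both ends of $f$ hold for both orientations of $f$. Let $V$ consist of $A$, $B$ and all the moves. Each variable orients some edges: $A$ and $B$ orient all of them according to $\omega_A$ and $\omega_B$, and $(f,\omega)$ orients those in $\omega$. For each edge $f$, let $X_f$ and $Y_f$ be the sets of variables that orient $f$ one way and the other way, and let $W_f$ be the set of moves at $f$. These three sets are disjoint. Let $\Sigma$ consist of the statements $X_f \ci Y_f | W_f$, and let $\Delta=\{A \ci B | \emptyset\}$ and $V_1=\emptyset$. This takes polynomial time. By Lemma \ref{lem:sequence}, the instance is positive iff there is a sequence from $A$ to $B$ with the following property: Between any two entries that orient an edge $f$ differently, there is a move at $f$.

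Given a legal transformation, list $A$, then the moves that describe the successive reversals, and then $B$. Each entry agrees with the orientation at its time, so this sequence has the property. Conversely, let $A_0, \ldots, A_m$ have the property. For each edge $f$, the moves at $f$ cut the sequence into stretches, possibly empty. All the entries of a stretch that orient $f$ agree. Give $f$ that orientation throughout the stretch, or an arbitrary one if there is no such entry. This assigns an orientation $\omega_i$ of the whole graph to the gap between $A_i$ and $A_{i+1}$, with $\omega_0=\omega_A$ and $\omega_{m-1}=\omega_B$. If $A_i=(f,\omega)$, then $\omega_{i-1}$ and $\omega_i$ differ at most on $f$, and both agree with $\omega$. So, $\omega_i$ is legal if $\omega_{i-1}$ is. This gives a legal transformation.

The last claim of the theorem follows because PSPACE is closed under complement. \qed
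\end{proof}

\section{Discussion}\label{sec:discussion}

Our goal has been to find out which independence models have an exact causal explanation when the observed variables are records of a process. They are the linked models, and they coincide with the models that obey every law of d-separation. This separates two interpretations of CGs that the justification in \cite{Penna} treats alike. An AMP CG can always be explained exactly, by a small process with ordinary noisy mechanisms. An LWF CG with $I(G) \neq I^*(G)$ cannot. If a distribution is faithful to such a CG, then any finite causal DAG that generates it must owe some of the independencies to special parameter values, determinism included, rather than to its structure.

Two limits of scope should be kept in mind. First, our variables are complete records. If only a summary such as the sum over the window is kept, then conditioning on it need not block a route, and our positive results do not apply. Second, our results concern independence models. They provide distributions that are faithful to a given AMP CG, but they do not say that every distribution that is Markov to it comes from the process. A gap of this kind already appears for Gaussian MVR CGs \cite{Fox}. We leave open the description of the distributions that can arise. We also leave open a graphical description of the AMP CGs that need no latent nodes, for which Theorem \ref{the:main} gives only a criterion in terms of sequences.

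\end{document}
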